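# Mesh Independence of the Generalized Davidson Algorithm: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the mesh-independence theorem of Kelley, Bernholc, Briggs, Hamilton, Lin, and Yang for the generalized Davidson algorithm. The hypotheses are theirs: a consistent and stable discretization, a continuous eigensolver for the projected problems, and an infinite dimensional iteration that is defined for $K$ steps. The conclusion is that the discrete Ritz values, Ritz vectors, and residuals of those steps converge to their infinite dimensional counterparts. We write each step in terms of two small Gram matrices, which reduces the proof to one induction on the residual.

*Keywords:* Generalized Davidson Algorithm; Mesh Independence; Rayleigh–Ritz Procedure; Gram Matrix

## 1. Introduction

Our aim is to simplify the proof of Theorem 2.1 of [Kelley et al., 2020]. That theorem compares a fixed number of generalized Davidson steps for an operator on a Hilbert space with the same steps for a consistent and stable discretization. Its original proof follows the discretization error through each line of the algorithm. We avoid this by using the fact that a step is determined by two matrices of scalar products of the unorthogonalized search directions, through a formula that is the same on every mesh. It is then enough to show that those two matrices converge.

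The setting is that of [Kelley et al., 2020]. Let $H$ be a real or complex Hilbert space with scalar product $(\cdot,\cdot)_H$, and let $X\subset Y\subset H$ be linear subspaces. We are given a linear operator $A:X\to Y$, which may be unbounded in $H$ and need not be Hermitian, and a linear preconditioner with $M^{-1}:Y\to X$.

We treat a list of vectors $S=[s_0,\dots,s_k]$ as a matrix with columns $s_j$. Operators act column by column, $Sc=\sum_j c_js_j$, and $S^*T$ is the matrix of scalar products between the columns of $S$ and those of $T$. For a square matrix $C$, we write $\operatorname{eig}(C)=(\lambda,z)$ for the smallest eigenvalue and the unit eigenvector returned by a fixed eigensolver. In the $1\times1$ case we put $\operatorname{eig}([a])=(a,1)$.

---

**Algorithm 1** Generalized Davidson Algorithm

*Step $0$.* Set $v_0=u_0/\|u_0\|$, $\lambda_0=v_0^*Av_0$, and $r_0=(A-\lambda_0)v_0$.

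*Step $k$, for $k=1,2,\dots$*

1. Set $t_{k-1}=-M^{-1}r_{k-1}$.
2. Orthonormalize $u_{k-1}+t_{k-1}$ against $v_0,\dots,v_{k-1}$ by Gram–Schmidt, and call the result $v_k$.
3. Set $Q_k=[v_0,\dots,v_k]$, $C_k=Q_k^*AQ_k$, and $(\lambda_k,z_k)=\operatorname{eig}(C_k)$.
4. Set $u_k=Q_kz_k$ and $r_k=(A-\lambda_k)u_k$.

---

We also use the notation of line 3 for $k=0$, so that $C_0=[\lambda_0]$ and $z_0=1$. Step $k$ is *defined* if the earlier steps are defined and the vector to be normalized to obtain $v_k$ is nonzero. In practice one stops as soon as $\|r_k\|\le\tau\|r_0\|$. That test does not alter the iterates, so we set it aside until Corollary 2.1.

### 1.1. Earlier Results

Mesh-independence theorems in the present sense are modeled on the one for Newton's method in [Allgower et al., 1986]. They fix the iteration index and refine the mesh. Convergence theorems for the Davidson method, such as the one in [Oliveira, 1999], let the iteration index grow instead.

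The closest earlier work is [Kelley et al., 2020], which contains the only previous proof of the theorem that we know. We keep three things from it: measuring errors after applying $A^h$, the preconditioner estimate (5) below, and the appeal to continuity of the eigensolver. Comparing vectors in different spaces through connecting maps belongs to the theory of discrete convergence [Stummel, 1970, Vainikko, 1976].

The linear algebra we use is also known. Krylov eigensolvers with an unorthogonalized residual basis are developed in [Furche et al., 2016], and the Cholesky form of the Rayleigh–Ritz procedure is standard; see [Duersch et al., 2018, § 3]. Those papers use these formulas for computation. Our contribution is to use them to remove most of the mesh-independence argument.

In § 2 we prove the theorem, without relying on any result from the papers above. In § 3 we give two small examples that explain its hypotheses.

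## 2. The Mesh Independence Theorem

For $h>0$, let $H^h$ be a finite dimensional space with scalar product $(\cdot,\cdot)_h$ and norm $\|\cdot\|_h$. Let $A^h$ and $M^h$ be linear operators on $H^h$, and let $E^h:Y\to H^h$ be the linear evaluation map. A superscript $h$ marks the quantities that Algorithm 1 produces from $A^h$, $M^h$, and $u_0^h=E^hu_0$.

The first assumption is Assumption 2.1 of [Kelley et al., 2020], less two stability bounds that we do not need.

**Assumption 2.1.**

1. *Consistency: as $h\to0$,*
   - (a) $\|A^hE^hu-E^hAu\|_h\to0$ *for all $u\in X$;*
   - (b) $(E^hu,E^hv)_h\to(u,v)_H$ *for all $u,v\in Y$;*
   - (c) $\|A^h(M^h)^{-1}E^hu-A^hE^hM^{-1}u\|_h\to0$ *for all $u\in Y$.*
2. *Stability: there is a constant $M_S$ such that, for all small $h$,*
   - (a) $\|A^h(M^h)^{-1}\|_h\le M_S$;
   - (b) $\|(A^h)^{-1}\|_h\le M_S$.

Our one lemma is an algebraic identity for a single run of Algorithm 1, in either finite or infinite dimensions.

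**Lemma 2.1.** *Let $k\ge0$, suppose that the steps before step $k$ are defined, and put*

$$S=[u_0,\,-M^{-1}r_0,\,\dots,\,-M^{-1}r_{k-1}],\qquad G=S^*S,\qquad F=S^*AS.$$

*Step $k$ is defined if and only if $G$ is positive definite. In that case, let $G=R^*R$ be the Cholesky factorization and put $c=R^{-1}z_k$. Then*

$$C_k=(R^{-1})^*FR^{-1},\qquad r_k=(AS-\lambda_kS)c,\qquad\text{and, if }k\ge1,\quad u_k=Sc.\tag{1}$$

*Proof.* Since $u_l\in\operatorname{Span}(v_0,\dots,v_l)$, Gram–Schmidt gives the same result for $u_l+t_l$ as for $t_l$. The algorithm therefore applies Gram–Schmidt to the columns of $S$. This succeeds exactly when they are linearly independent, that is, when $G$ is positive definite. It yields $S=Q_kR$ with $R$ upper triangular with positive diagonal, and $G=R^*R$ because $Q_k^*Q_k=I$. Substituting $Q_k=SR^{-1}$ in the algorithm gives (1). $\square$

The factor $R$ is a smooth function of the positive definite matrix $G$. Indeed, comparing entries in $G=R^*R$ gives it row by row:

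$$R_{ii}=\Big(G_{ii}-\sum_{l<i}|R_{li}|^2\Big)^{1/2}>0,\qquad R_{ij}=\Big(G_{ij}-\sum_{l<i}\overline{R_{li}}\,R_{lj}\Big)\Big/R_{ii}\quad(j>i).$$

The second assumption is the continuity part of the standing Assumption 2.2 of [Kelley et al., 2020].

**Assumption 2.2.** *The map $\operatorname{eig}$ is continuous at the matrices $C_k$ of the infinite dimensional iteration.*

**Theorem 2.1** ([Kelley et al., 2020])**.** *Let Assumptions 2.1 and 2.2 hold. Let $u_0\in X$ with $\|u_0\|_H=1$, and suppose that steps $0,\dots,K$ of the infinite dimensional iteration are defined. Then the same steps of the discrete iteration are defined for all small $h$, and for $0\le k\le K$,*

$$\lim_{h\to0}\|A^h(u_k^h-E^hu_k)\|_h=0,\tag{2}$$

$$\lim_{h\to0}\lambda_k^h=\lambda_k,\tag{3}$$

$$\lim_{h\to0}\|r_k^h-E^hr_k\|_h=0.\tag{4}$$

The original statement asks for $K$ iterations with nonzero residuals. This presupposes that those iterations are defined (see § 3.1), which is all we use.

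*Proof.* Write $o(1)$ for a vector in $H^h$, or a list of $k+1$ such vectors, with norms tending to zero as $h\to0$.

We prove (4) by strong induction and obtain (2) and (3) along the way. Fix $0\le k\le K$. Assume that, for each $l<k$, discrete step $l$ is defined for small $h$ and $r_l^h=E^hr_l+o(1)$. For $k=0$ this assumes nothing. We use the notation of Lemma 2.1 for both iterations.

For $l<k$, parts 2a and 1c of Assumption 2.1 give, in turn,

$$A^h(M^h)^{-1}r_l^h=A^h(M^h)^{-1}E^hr_l+o(1)=A^hE^hM^{-1}r_l+o(1).\tag{5}$$

Together with $u_0^h=E^hu_0$, this says that

$$A^hS^h=A^hE^hS+o(1).\tag{6}$$

The columns of $S$ lie in $X$. Parts 2b and 1a, respectively, turn (6) into

$$S^h=E^hS+o(1),\qquad A^hS^h=E^hAS+o(1).\tag{7}$$

By (7) and part 1b, the columns of $S^h$ and $A^hS^h$ stay bounded, and their scalar products converge:

$$G^h\to G,\qquad F^h\to F.$$

Since $G$ is positive definite, so is $G^h$ for small $h$, and discrete step $k$ is defined. Moreover $R^h\to R$, so $C_k^h\to C_k$ by (1). Assumption 2.2 now gives $c^h\to c$ and $\lambda_k^h\to\lambda_k$, which is (3). By (1) and (7),

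$$r_k^h=(A^hS^h-\lambda_k^hS^h)c^h=E^h(AS-\lambda_kS)c+o(1)=E^hr_k+o(1).$$

This is (4), and it closes the induction. Finally, (2) holds for $k=0$ by the choice of $u_0^h$. For $k\ge1$, (1) and (6) give

$$A^hu_k^h=A^hS^hc^h=A^hE^hSc+o(1)=A^hE^hu_k+o(1).\qquad\square$$

The preconditioner may vary with the step, provided that parts 1c and 2a hold for each pair $M_l$, $M_l^h$. One only adds the subscript $l$ in the definition of $S$ and in (5).

The statement about iteration counts follows as it does in [Kelley et al., 2020].

**Corollary 2.1.** *Under the hypotheses of Theorem 2.1, suppose that $\|r_k\|_H>\tau\|r_0\|_H$ for $k<K$ and $\|r_K\|_H<\tau\|r_0\|_H$. Then for all small $h$ the discrete iteration with tolerance $\tau$ stops at step $K$.*

*Proof.* By (4) and part 1b, $\|r_k^h\|_h\to\|r_k\|_H$ for $0\le k\le K$. The finitely many strict inequalities therefore persist for small $h$. $\square$

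### 2.1. Comparison with the Original Proof

The proof in [Kelley et al., 2020] begins with a lemma on normalization errors. It then treats step $0$ separately, splitting the eigenvalue error into three terms and the residual error into four. Its induction carries three hypotheses, on $\lambda_l$, $u_l$, and $v_l$. The inductive step estimates, in order, the residual, the correction $t_k$, the sum $u_k+t_k$, the Gram–Schmidt coefficients, the orthogonalized vector, its normalization, the projected matrix, and the new Ritz pair.

The proof above has one inductive hypothesis, and it is one of the conclusions of the theorem. Step $0$ is simply the case in which $S$ has one column. We estimate no error in $u_k+t_k$, in the orthogonalized vector, or in $v_k$, because Lemma 2.1 eliminates these vectors before the two iterations are compared. Each of the five parts of Assumption 2.1 is invoked once.

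### 2.2. Order of Accuracy

The same proof gives a rate whenever one is known for the consistency errors.

**Corollary 2.2.** *Under the hypotheses of Theorem 2.1, let $S$ be the list in Lemma 2.1 for $k=K$, and let $p>0$. Suppose that $\operatorname{eig}$ is Lipschitz continuous near $C_1,\dots,C_K$. Suppose also that the errors in Assumption 2.1 are $O(h^p)$ in part 1a for the columns of $S$, in part 1b for pairs of columns of $[S,AS]$, and in part 1c for $r_0,\dots,r_{K-1}$. Then the errors in (2), (3), and (4) are $O(h^p)$.*

*Proof.* These are the only instances of consistency used in the proof of Theorem 2.1. The map $(G,F)\mapsto(\lambda_k,c)$ is now locally Lipschitz, since $R$ and $R^{-1}$ depend smoothly on $G$. Hence every error in that proof is $O(h^p)$, by the same induction. $\square$

## 3. Examples

We state both examples on $\mathbb R^n$ with $E^h=I$. To make them infinite dimensional, take $X=Y=H=\ell^2$, extend $A$, $M$, $A^h$, and $M^h$ by the identity on the remaining coordinates, and let $E^h$ keep the first $n+\lceil1/h\rceil$ coordinates. The iterates never leave $\mathbb R^n$.

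### 3.1. Breakdown of the Exact Iteration

Both proofs need the exact steps to be defined; the original one uses this when it divides by the norm of the orthogonalized vector. The following instance of a familiar stagnation phenomenon [Sleijpen and van der Vorst, 2000] shows why. Let

$$A^h=A=\operatorname{diag}(1,3),\qquad M=A-2I,\qquad M^h=M+hI,\qquad u_0=(1,1)^T/\sqrt2 .$$

Assumption 2.1 holds, $\lambda_0=2$, and $r_0\ne0$. However, $t_0=-u_0$, so step 1 is not defined.

For $0<h<1$, the correction $t_0^h$ is a nonzero multiple of $\big((1-h)^{-1},(1+h)^{-1}\big)^T$, which is linearly independent of $u_0$. Hence $\lambda_1^h=1$. If one continued the exact iteration with an unchanged search space, one would get $\lambda_1=2$, and (3) would fail.

### 3.2. An Unstable Discretization

Part 2b of Assumption 2.1 is among the hypotheses in [Kelley et al., 2020], although a remark there says that the proof makes no direct use of it. We use it in (7), and it cannot be dropped. Let

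$$A=\operatorname{diag}(-1,0,1),\quad M=I,\quad A^h=A+hI,\quad (M^h)^{-1}=I+e_2e_3^T,\quad u_0=(1,1,1)^T/\sqrt3 .$$

Since $A^h\big((M^h)^{-1}-I\big)=h\,e_2e_3^T$, all three consistency conditions hold. The operators $A^h$ and $(M^h)^{-1}$ are uniformly bounded for small $h$. Thus the only stability bound of [Kelley et al., 2020] that fails is the one on $(A^h)^{-1}$.

Here $r_0^h=r_0=(-1,0,1)^T/\sqrt3$. The matrix $C_1$ has zero diagonal and off-diagonal entries $-\sqrt{2/3}$, so $\lambda_1=-\sqrt{2/3}$ is simple. It is not an eigenvalue of $A$, so $r_1\neq0$. On the other hand, the discrete search space contains $u_0+t_0^h=2e_1/\sqrt3$. Therefore $\lambda_1^h=-1+h$, which does not converge to $\lambda_1$.

## 4. Conclusions

We have reproved the mesh-independence theorem for the generalized Davidson algorithm, with all three of its conclusions and no additional hypotheses. Under consistency, stability, and continuity of the eigensolver, convergence of the earlier residuals gives convergence of two Gram matrices, and that gives convergence of the next residual.
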